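\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{stmaryrd,mdframed}

\newtheorem{algo}{Algorithm}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\thA}{\texttt{A}}
\newcommand{\thC}{\texttt{C}}
\newcommand{\thAC}{\texttt{AC}}
\newcommand{\Gen}{\mathtt{Gen}_E}

\title{Complete Generalization with Atom-Variables modulo Associativity and Commutativity: An Algorithm and the Exact Type}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Generalization with Atom-Variables}
\authorrunning{Claude}
\ccsdesc{Theory of computation~Logic}
\keywords{Nominal terms, atom-variables, anti-unification, generalization type}

\begin{document}
\maketitle

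\begin{abstract}
In the nominal language with atom-variables, generalizations are compared by inclusion of their sets of ground instances. For associative (\thA), commutative (\thC) and associative-commutative (\thAC) symbols, the existing algorithm aims at weak completeness, which leaves the freshness constraints of a solution partly undetermined.

We give a sound and complete algorithm for any mixture of free, \thA-, \thC- and \thAC-symbols, over signatures with a symbol of arity at least two. It computes a finite minimal complete set, using ordinary freshness constraints, provided that some symbol of positive arity is absent from the input or that no symbol is associative. Under the first condition it takes time $2^{2^{O(n\log n)}}$, and a single equational symbol can force $2^{2^{\Omega(n\log n)}}$ solutions.

We also determine the generalization type of every such signature. It is unitary if all symbols are free, infinitary if the signature is finite and has an \thA- or \thAC-symbol, and finitary otherwise. In the infinitary case, comparing two terms-in-context is undecidable, and even finite weakly complete sets need not exist. This corrects the earlier statement that \thA{} and \thAC{} are finitary.
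\end{abstract}

\section{Introduction}\label{sec:intro}

Generalization, or anti-unification~\cite{Plotkin}, asks for an expression that has two given expressions as instances and is as specific as possible. For example, $g(c,k(c))$ and $g(d,k(d))$ are both instances of $g(X,Y)$. A better answer is $g(X,k(X))$, which retains the symbol $k$ and the repeated argument. Modulo equations there can be several incomparable best answers, and the goal becomes a minimal complete set of them.

Binders add a second difficulty. In the nominal language, a generalization can be specialized indefinitely by declaring further atoms fresh for its variables~\cite{BKLV}. Schmidt-Schau\ss{} and Nantes-Sobrinho~\cite{SN} avoid this by using atom-variables and comparing expressions through their ground instances. Nantes-Sobrinho, Schmidt-Schau\ss, Baumgartner and Kutsia~\cite{NSBK,NSBK2} extend that approach to \thA, \thC{} and \thAC. The main statement of~\cite{NSBK} is \emph{weak completeness}: finitely many terms are computed, and the best generalizations are to be obtained from them by adding freshness constraints. The three theories are accordingly classified as finitary.

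This work is about completeness itself. Adding constraints afterwards turns out to be insufficient, because the permutations inside a generalization have to be chosen together with its constraints (\Cref{ex:weak}). We make both choices separately for each of a few ground instances of the input and then merge the results. The signature decides whether finitely many instances are enough.

\medskip\noindent{\bf Contributions.}
Let $\Sigma$ consist of free, \thA-, \thC- and \thAC-symbols, at least one of arity two or more. We call both \thA- and \thAC-symbols \emph{associative}. A symbol is \emph{spare} if it has positive arity and occurs in neither input term.
\begin{enumerate}
\item The algorithm $\Gen$ computes a minimal complete set of generalizations whenever there is a spare symbol or no associative symbol (\Cref{thm:term,thm:sound,thm:complete}).
\item With a spare symbol it takes time $2^{2^{O(n\log n)}}$, where $n$ bounds the input length and the arity of that symbol. If $\Sigma$ has an equational symbol, there can be $2^{2^{\Omega(n\log n)}}$ solutions (\Cref{thm:many}).
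\item The type is unitary if all symbols are free, infinitary if $\Sigma$ is finite and has an associative symbol, and finitary otherwise (\Cref{thm:type}).
\item For finite $\Sigma$, the relation ``more general than'' is decidable exactly if no symbol is associative (\Cref{thm:undec}).
\end{enumerate}
Thus the finitary classification of~\cite{NSBK} holds in the full sense, except over finite signatures with an associative symbol, where it fails even in the weak sense (\Cref{rem:weak}). In one situation we prove finiteness but give no algorithm: infinitely many constants, an associative symbol, and no spare symbol.

\medskip\noindent{\bf Related Work.}
First-order generalization modulo \thA, \thC{} and \thAC{} is finitary for the substitution order~\cite{AEEM}. Nominal generalization over a fixed finite set of atoms is treated in~\cite{BKLV}, and with equations in~\cite{BN}. For atom-variables and free symbols, \cite{SN} gives an algorithm that is finitary for ordinary constraints and unitary for the richer EQR-constraints, which branch on equivalence relations between atom-variables. An appendix of~\cite{NSBK} outlines a post-processing with such constraints. We take the case distinction by equivalence relations from these papers, as well as the use of abstractions to express equalities. \Cref{lem:join} shows that ordinary constraints with auxiliary atom-variables can do the branching. Our comments on particular rules and statements refer to the preprint~\cite{NSBK}.

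Minimality with respect to ground instances goes back to Angluin's descriptive patterns~\cite{Angluin}, and testing inclusion with unused letters is a standard device for pattern languages. Our test instances combine it with the reading of a nominal variable as a function of the atoms it may contain, as in Levy and Villaret~\cite{LV}. In \Cref{sec:lower} we express a disjunction by letting a pattern select one of several blocks. This idea comes from the undecidability proofs for pattern inclusion by Jiang, Salomaa, Salomaa and Yu~\cite{JSSY} and by Freydenberger and Reidenbach~\cite{FR}.

Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

We work with the languages of~\cite{NSBK}. For background on nominal terms see~\cite{UPG}.

\subsection{NLa: Ground Terms modulo Equational Theories}

Let $a,b,c,\dots$ range over a countably infinite set of atoms. Permutations move finitely many atoms and are written as products of swappings $(a\ b)$, applied from right to left. The signature $\Sigma$ is fixed and countable. Each symbol is either free, or binary and declared \thA, \thC{} or \thAC. The resulting axioms form $E$. Throughout, \emph{$\Sigma$ contains a symbol $g$ of arity at least two}. In algorithmic statements we assume that the symbols can be enumerated with their arities and axioms.

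Ground terms are given by $u::=a\mid f(u_1,\dots,u_k)\mid\lambda a.u$. We write $\fa(u)$ for the set of free atoms, $a\#u$ for $a\notin\fa(u)$, and $|u|$ for the number of nodes of the unflattened term. The relation $\approx_E$ is the least congruence containing $\alpha$-equivalence and $E$. If bound atoms are replaced by de Bruijn indices, it becomes first-order equality modulo $E$, with $\lambda$ as a free unary symbol. Hence it preserves size, free atoms and the function symbols that occur, and it is decidable in polynomial time by flattening and sorting. We identify equivalent ground terms and write $=$ for $\approx_E$.

We need tuples that are not disturbed by $E$. Put $\bot=\lambda c.c$, and $\square u=\lambda c.u$ with $c\#u$. Define
\[
\tup{}=\bot,\qquad \tup{u_1,u_2,\dots,u_k}=\square\, g(\square\square u_1,\tup{u_2,\dots,u_k}),
\]
where any further arguments of $g$ are $\bot$. A tuple starts with exactly one $\lambda$. So the two displayed arguments of $g$ are abstractions with different numbers of leading $\lambda$'s. Therefore \emph{a tuple determines the sequence of its entries}, whatever axioms $g$ satisfies.

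\subsection{NLA: Terms with Atom-Variables}

With atom-variables $A,B,\dots$ and term-variables $X,Y,Z,\dots$, the syntax is
\[
s::=W\mid\pi\cdot X\mid f(s_1,\dots,s_k)\mid\lambda W.s,\qquad
W::=\pi\cdot A,\qquad \pi::=\mathit{id}\mid(W_1\ W_2)\,\pi .
\]
A \emph{context} $\nabla$ is a finite set of constraints $W\#s$, and $(\nabla,s)$ is a \emph{term-in-context}. In an expression with variables, $\square s$ abbreviates the abstraction of a new name, together with constraints that make this name fresh for $s$. This makes tuples available there too.

The \emph{skeleton} of a term, or of a term-in-context, is the first-order term obtained by deleting all permutations and replacing the names at leaves and binders by one dummy symbol. Term-variables are kept, and skeletons are compared up to bijective renaming of them. The size $|s|$ is the number of nodes of the skeleton. It ignores permutations, so there is no bound on the number of atom-variables in a term of given size.

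\section{The Semantics of Terms-in-Context}\label{sec:sem}

An \emph{interpretation} $\rho$ maps atom-variables to atoms, not necessarily injectively, and term-variables to ground terms. It acts homomorphically, so binders may capture atoms.

\begin{definition}[Semantics~\cite{SN,NSBK}]
For $T=(\nabla,s)$ let $\sem{T}=\{s\rho\mid\nabla\rho\text{ holds}\}$. We call $T$ \emph{consistent} if $\sem{T}\neq\emptyset$.
\end{definition}

\begin{example}[cf.~\cite{NSBK}]\label{ex:constraints}
The constraint $A\#B$ says $A\neq B$. The constraint $A\#\lambda W_1\dots\lambda W_k.A$ says that $A$ equals some $W_i$. Finally, $A\#\lambda D.B$ says that $A=B$ implies $A=D$.
\end{example}

We analyse this semantics through ordinary nominal terms. A \emph{scheme} is a pair $P=(\Delta,p)$, where $p$ is built from atoms, function symbols, abstractions of atoms and suspensions $\pi\cdot X$ with ground $\pi$, and $\Delta$ is a finite set of constraints $a\#X$ on variables of $p$. Its skeleton is defined as above, and $\At(P)$ is the set of atoms written in it. Its \emph{instances} are the ground terms $p\theta$ such that $\theta$ satisfies $\Delta$. We put
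\[
\sem{P}=\{\tau\cdot u\mid u\text{ is an instance of }P,\ \tau\text{ is a permutation}\}.
\]
Renaming the atoms of $P$ bijectively does not change $\sem{P}$. A scheme is \emph{normal} if each variable has an occurrence with the identity permutation. Every scheme can be made normal without changing its instances: pick an occurrence $\pi\cdot X$, substitute $\pi^{-1}\cdot X$ for $X$, and replace each $a\#X$ by $\pi(a)\#X$.

Now assign atoms to the atom-variables of $T=(\nabla,s)$. Each constraint then reduces either to false or to finitely many constraints $a\#X$. If none is false, we drop the constraints on variables outside $s$, which the value $\bot$ satisfies. The resulting scheme is a \emph{case} of $T$. It has the skeleton of $T$, and no more atoms than $T$ has atom-variables.

\begin{lemma}[Cases]\label{lem:cases}
The elements of $\sem{T}$ are the instances of the cases of $T$. Moreover, $\sem{T}$ is the union of the sets $\sem{P}$ over the cases $P$, and at most one case per partition of the atom-variables is needed. If $T=(\nabla,s)$ is consistent, then $\sem{T}$ contains a \emph{small instance}, that is, a term $s\rho$ where $\rho$ maps all term-variables of $s$ to atoms.
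\end{lemma}
\begin{proof}
The first claim holds by construction. Composing an assignment with a permutation $\tau$ applies $\tau$ to the instances of its case, and two assignments that induce the same partition differ by a permutation. For a small instance, take a case $P$ and map its variables to an atom outside $\At(P)$.
\end{proof}

Conversely, one term-in-context can have any prescribed finite collection of cases with a common skeleton, up to semantics.

\begin{lemma}[Join]\label{lem:join}
From schemes $P_1,\dots,P_k$, $k\geq1$, with the same skeleton, one can compute in polynomial time a term-in-context with this skeleton and with semantics $\sem{P_1}\cup\dots\cup\sem{P_k}$. We call it their \emph{join}.
\end{lemma}
\begin{proof}
We first express the implication $C=C'\Rightarrow B=A$. With new atom-variables $D,D'$, take
\[
C\#\lambda D.C',\qquad C\#\lambda D'.C',\qquad B\#\lambda\big((C\ D')(C\ D)\cdot A\big).B .
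\]
If $C=C'$, the first two constraints say $D=D'=C$, and then the third says $B=A$. If $C\neq C'$, the first two hold, and the choice $D=A$, $D'=B$ satisfies the third for all values of $A$ and $B$.

Let $P_i=(\Delta_i,p_i)$, with atoms among $a_1,\dots,a_m$. Rename term-variables and pad the permutations with swappings $(a_1\ a_1)$, so that the $p_i$ differ only in the atoms written at corresponding places. Let $r$ be their common form, with a new atom-variable $B_j$ at place $j$. The context requires the following.
\begin{itemize}
\item $A_1,\dots,A_m$ are distinct, $C_1,\dots,C_k$ are distinct, and $C$ equals some $C_i$.
\item $C=C_i\Rightarrow B_j=A_l$, whenever $p_i$ has $a_l$ at place $j$.
\item $C=C_i\Rightarrow B'=A_l$ and $B'\#X$, with a new $B'$, for each constraint $a_l\#X$ in $\Delta_i$.
\end{itemize}
Exactly one equation $C=C_i$ holds. The requirements for this $i$ say that $r\rho$ arises as an instance of $P_i$ renamed by $a_l\mapsto A_l\rho$. Those for the other indices can always be met, by choosing their variables $B'$ fresh and their variables $D,D'$ as above.
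\end{proof}

The next two lemmas remove unnecessary atoms.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $P=(\Delta,p)$ be a scheme and $M$ a finite set that contains the atoms at the leaves and binders of $p$. Suppose that $a,\pi(a)\in M$ whenever $\pi\cdot X$ occurs in $p$, $\pi(a)\neq a$ and $a\#X\notin\Delta$. Then $\sem{P}=\sem{P'}$ for a scheme $P'$ with the same skeleton and $\At(P')\subseteq M$.
\end{lemma}
\begin{proof}
For a suspension $\pi\cdot X$, the permutation $\pi$ maps $\{a\in M\mid a\#X\notin\Delta\}$ injectively into $M$. Extend this map to a permutation $\pi'$ that fixes all atoms outside $M$. Obtain $P'=(\Delta',p')$ by replacing each $\pi$ by $\pi'$ and keeping only the constraints on atoms of $M$.

If $\theta$ satisfies $\Delta$, then it satisfies $\Delta'$, and $\pi,\pi'$ agree on $\fa(X\theta)$. So $p\theta=p'\theta$. Conversely, let $\theta$ satisfy $\Delta'$. Choose $\tau$ that fixes $M$ pointwise and sends all other free atoms of $\theta$ outside $\At(P)$. Then $\tau\cdot\theta$ satisfies $\Delta$, and $\tau\cdot(p'\theta)=p'(\tau\cdot\theta)=p(\tau\cdot\theta)$.
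\end{proof}

\begin{lemma}[Few atoms]\label{lem:few}
Let $R$ be a term-in-context with skeleton $\kappa$, and let $u\in\sem{R}$. Some scheme $P$ with skeleton $\kappa$ and at most $|\fa(u)|+|\kappa|$ atoms satisfies $u\in\sem{P}\subseteq\sem{R}$.
\end{lemma}
\begin{proof}
Write $u=p\theta$ as an instance of a case of $R$, made normal. For each atom $a$ of this scheme and each variable $X$ with $a\#X\theta$, add the constraint $a\#X$. The semantics can only shrink, and it still contains $u$. Let $M$ consist of $\fa(u)$ and the atoms at the leaves and binders of $p$.

Suppose that $\pi\cdot X$ occurs in $p$, $\pi(a)\neq a$, and $a\#X$ is not a constraint. Then $a\in\fa(X\theta)$. Since both $X$ and $\pi\cdot X$ occur in $p$, each of $a$ and $\pi(a)$ is free in $u$ or is a binder of $p$. So \Cref{lem:restrict} applies.
\end{proof}

\section{Generalization Problems modulo Equational Theories}\label{sec:problem}

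A term-in-context $R$ is \emph{more general} than $T$ if $\sem{T}\subseteq\sem{R}$. It is a \emph{generalization} of $T_1$ and $T_2$ if it is more general than both. A set of generalizations is \emph{complete} if every generalization is more general than one of its members. It is \emph{minimal} if distinct members are incomparable.

\begin{mdframed}
\begin{description}
\item[Given:] Consistent terms-in-context $T_1=(\nabla_1,s_1)$ and $T_2=(\nabla_2,s_2)$.
\item[Find:] A minimal complete set of generalizations of $T_1$ and $T_2$.
\end{description}
\end{mdframed}
Requiring $\nabla_1=\nabla_2$, as in~\cite{NSBK}, makes no difference: rename the inputs apart and unite their contexts. An inconsistent input is harmless, since the other input is then the least generalization.

The \emph{type} of $\Sigma$ is \emph{nullary} if some problem has no minimal complete set. Otherwise it is \emph{unitary} if all these sets are singletons, \emph{finitary} if they are all finite but not all singletons, and \emph{infinitary} if one is infinite.

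A set of generalizations is \emph{weakly complete} if the generalizations obtained from its members by enlarging their contexts form a complete set. This is how we read the notion in~\cite{NSBK}. The enlarged pair has to remain a generalization, since otherwise an inconsistent context would satisfy the condition trivially.

\begin{example}[Adding constraints is not enough]\label{ex:weak}
Let $g$ be free and binary, $T_1=(\emptyset,g(Y,(A\ B)\cdot Y))$ and $T_2=(\emptyset,g(Y,Y))$. Taking $A=B$ shows $\sem{T_2}\subseteq\sem{T_1}$, so $T_1$ is the least generalization. The rules of~\cite{NSBK} decompose $g$, keep the first argument and store the second pair. They return $(\emptyset,g(Y,Z))$. Under every consistent context, this term has the instance $g(\bot,\square\bot)\notin\sem{T_1}$.
\end{example}

\subsection{A Semantic Approach through Test Sets}

Let $n$ bound the written length of the input, including permutations and contexts. Let $\Sigma_0$ be the set of function symbols in $s_1$ and $s_2$. A skeleton is \emph{admissible} if it has size at most $n$ and its function symbols lie in $\Sigma_0$. We use the same word for schemes and terms-in-context with such a skeleton. There are finitely many admissible skeletons. A term-in-context whose semantics contains a small instance of $T_1$ is admissible. In particular, \emph{every generalization is admissible}.

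\begin{definition}[Test set]
A set $U\subseteq\sem{P}$ is a \emph{test set} for a scheme $P$ if $U\subseteq\sem{R}$ implies $\sem{P}\subseteq\sem{R}$ for every admissible term-in-context $R$.
\end{definition}

Let $P=(\Delta,p)$ have the variables $X_1,\dots,X_m$. Let $\bar a_i$ list, without repetitions, the atoms $a\in\At(P)$ with $a\#X_i\notin\Delta$. Fix a symbol $h$ of positive arity. A \emph{code} is a term
\[
\code_i(\bar b)=h(w,\dots,w),\qquad w=\square^{|p|+i}\tup{\bar b},
\]
where $1\leq i\leq m$ and $\bar b$ is a list of distinct atoms as long as $\bar a_i$. A code determines $i$ and $\bar b$, and permutations map codes to codes. The substitution $X_i\gamma=\code_i(\bar a_i)$ satisfies $\Delta$. We call $p\gamma$ the \emph{generic instance} of $P$.

\begin{lemma}[Generic instance]\label{lem:generic}
Let $Q=(\Gamma,q)$ be a scheme that has $p\gamma$ as an instance. Then $\sem{P}\subseteq\sem{Q}$, provided that
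\begin{romanenumerate}
\item $h$ occurs in neither $p$ nor $q$, or
\item no symbol is associative and all variable occurrences in $p$ have depth at least $|q|$.
\end{romanenumerate}
\end{lemma}
\begin{proof}
Let $p\gamma=q\sigma$, where $\sigma$ satisfies $\Gamma$, and let $\theta$ satisfy $\Delta$. We show $p\theta\in\sem{Q}$. Let $O$ be the set of free atoms of $\theta$ outside $\At(P)$. After applying to $\theta$ a permutation that fixes $\At(P)$ pointwise, we may assume that no atom of $O$ occurs in $Q$ or $\sigma$.

We define a decoding map $\delta$ on the ground terms that have no free atom in $O$. For a code put
\[
\delta(\code_i(\bar b))=\tau\cdot X_i\theta,\quad\text{where $\tau$ maps $\bar a_i$ to $\bar b$ and fixes $O$ pointwise.}
\]
The choice of $\tau$ is irrelevant, since each free atom of $X_i\theta$ lies in $\bar a_i$ or in $O$. For flattened terms that are not codes, with binders chosen outside $O$, put
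\[
\delta(a)=a,\qquad\delta(\lambda a.v)=\lambda a.\delta(v),\qquad\delta(f(v_1,\dots,v_k))=f(\delta(v_1),\dots,\delta(v_k)).
\]
A simultaneous induction on size shows that $\delta$ is well defined, that it commutes with the permutations fixing $O$ pointwise, and that $\fa(\delta(v))\subseteq\fa(v)\cup O$. Indeed, the last two properties for $v$ make $\lambda a.\delta(v)$ independent of the bound name. The flattened arguments of $f$ are unique, up to their order if $f$ is commutative.

The equation for $\delta(f(v_1,\dots,v_k))$ also holds for unflattened arguments in two situations: when $f\neq h$, and when $f$ is not associative and the term is not a code. We claim that one of them applies at every function symbol of $p$ in $p\gamma$, and of $q$ in $q\sigma$. Under~(i) this is immediate. Assume~(ii). The values of $\gamma$ do not start with $\lambda$. So the arguments of a function symbol of $p$ start with fewer than $|p|$ $\lambda$'s in $p\gamma$, and this symbol is not the root of a code. Hence $p\gamma$ has no code at depth less than $|q|$. Without associativity, $\approx_E$ only exchanges arguments and renames bound atoms, so the same holds for $q\sigma$. This proves the claim.

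Structural induction now gives $\delta(p\gamma)=p\theta$ and $\delta(q\sigma)=q\sigma'$, where $Y\sigma'=\delta(Y\sigma)$. Since $\Gamma$ mentions no atom of $O$, the substitution $\sigma'$ satisfies $\Gamma$. Thus $p\theta=q\sigma'$ is an instance of $Q$.
\end{proof}

\begin{proposition}\label{prop:test}
Let $P=(\Delta,p)$ be an admissible scheme.
\begin{alphaenumerate}
\item If $h$ is spare, the generic instance alone is a test set for $P$.
\item If no symbol is associative, a finite test set for $P$ can be computed.
\item If $\Sigma$ has infinitely many constants, the instances $u$ of $P$ with $\fa(u)\subseteq\At(P)$ form a test set for $P$.
\end{alphaenumerate}
\end{proposition}
\begin{proof}
Let $R$ be admissible and let $\sem{R}$ contain the proposed test set.

(a) The generic instance is an instance of a case of $R$. Apply \Cref{lem:generic}(i).

(b) By (a) we may assume that all symbols of positive arity lie in $\Sigma_0$. Let $u=p\theta$ be an instance of $P$. Write each $X\theta$ with binders outside $\At(P)$, and replace its subterms at depth $n$ by distinct new variables. Substitute the results into $p$ to obtain $p'$. Let $\Delta'$ contain $a\#Y$ whenever $a\in\At(P)$ is fresh for the subterm replaced by $Y$. Then $u$ is an instance of $P'=(\Delta',p')$. Every instance of $P'$ is an instance of $P$: if $a\#X\in\Delta$, then $a$ does not occur in the part of $X\theta$ that was kept, and $\Delta'$ makes it fresh for the parts that were replaced.

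Arities are bounded, so the generic instance of $P'$, formed with $h=g$, has size at most a number $\beta$ computable from $P$ and $n$ alone. If it lies in $\sem{R}$, then so does $u$, by \Cref{lem:generic}(ii). Hence the elements of $\sem{P}$ of size at most $\beta$ form a test set. Both $\sem{P}$ and $\sem{R}$ are invariant under permuting atoms and under permuting constants outside $\Sigma_0$. So it suffices to keep the elements that use only $\beta$ fixed atoms and, outside $\Sigma_0$, only $\beta$ fixed constants (or all constants, if there are fewer). This set is finite. It is computable because membership in $\sem{P}$ is decidable, as explained after this proof.

(c) Let $p\theta$ be an instance of $P$, and let $b_1,\dots,b_k$ be the free atoms of $\theta$ outside $\At(P)$. Replace their free occurrences by distinct constants $c_1,\dots,c_k$ that occur neither in $\Sigma_0$ nor in $\theta$. This gives a member of the proposed set, hence an instance $q\sigma$ of a case $(\Gamma,q)$ of $R$. Now replace each $c_i$ by an entirely new atom $b_i'$. This leaves $p$ and $q$ unchanged and preserves equality and $\Gamma$. So $(b_1\ b_1')\cdots(b_k\ b_k')\cdot p\theta$ lies in $\sem{R}$, and therefore $p\theta$ does.
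\end{proof}

Membership $u\in\sem{P}$ is in NP. Guess a renaming of $\At(P)$, using atoms of $\fa(u)$ and at most $|\At(P)|$ others, and values of size at most $|u|$ for the variables. Then check the constraints and the equality.

\section{$\Gen$: A Complete Anti-Unification Algorithm}\label{sec:algo}

\subparagraph*{Idea of the algorithm.}
A generalization has to cover every test instance, but it may cover each of them in a different way. We choose a skeleton, then one scheme with few atoms for each test instance, and join these schemes. The join covers nothing beyond what was chosen.

Fix an enumeration $a_1,a_2,\dots$ of the atoms. Let $\Sch(\kappa,u)$ be the set of schemes $P$ with skeleton $\kappa$ such that $u\in\sem{P}$ and $\At(P)\subseteq\{a_1,\dots,a_{|\fa(u)|+n}\}$. We use the variable names of $\kappa$ and one shortest product of swappings for each permutation. This set is finite and computable.

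\begin{algo}[$\Gen$]\label{alg}\quad\\
{\bf Input:} $T_1,T_2$, such that $\Sigma$ has a spare symbol or no associative symbol.\\
{\bf Output:} a set of terms-in-context.
\begin{enumerate}
\item List the cases of $T_1$ and $T_2$, at most one per partition of the atom-variables. Let $U$ be the union of their test sets from \Cref{prop:test}(a) or~(b).
\item For every admissible skeleton $\kappa$ and every choice of schemes $P_u\in\Sch(\kappa,u)$, $u\in U$, form the join of the $P_u$. These joins are the \emph{candidates}.
\item Compare the candidates: $\sem{G}\subseteq\sem{G'}$ holds exactly if every member of the test sets of the schemes joined in $G$ lies in $\sem{P'}$ for some scheme $P'$ joined in $G'$.
\item Return one candidate for each semantics that is minimal under inclusion.
\end{enumerate}
\end{algo}

\begin{example}[Cont.\ \Cref{ex:weak}]
The cases of $T_1$ have the terms $g(Y,(a\ b)\cdot Y)$ and $g(Y,(a\ a)\cdot Y)$, and the case of $T_2$ has the term $g(Y,Y)$. With a spare symbol, $U$ consists of their generic instances. For the skeleton $g(Y,Y)$, Step~2 may choose a renaming of each case for its own generic instance. The join is equivalent to $T_1$, and Step~4 returns just one candidate, which has this semantics.
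\end{example}

\subsection{Correctness Results}\label{sec:correct}

The next three theorems assume the input condition of Algorithm~\ref{alg}.

\begin{theorem}[Termination]\label{thm:term}
$\Gen$ terminates. With a spare symbol of arity at most $n$, it takes time $2^{2^{O(n\log n)}}$, and each returned term-in-context has length $2^{O(n\log n)}$.
\end{theorem}
\begin{proof}
All sets involved are finite and computable. With a spare symbol, $U$ has at most $2n^n$ elements, each of polynomial size and with at most $n$ free atoms. There are $2^{O(n\log n)}$ admissible skeletons. A scheme with a given skeleton over $2n$ atoms is specified by at most $n$ atoms, at most $n$ permutations, and a subset of at most $2n^2$ constraints. This gives $2^{O(n^2\log n)}$ possibilities. Hence the number of candidates is at most
\[
2^{O(n\log n)}\cdot\big(2^{O(n^2\log n)}\big)^{2n^n}=2^{2^{O(n\log n)}} .
\]
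Each has length $2^{O(n\log n)}$ by \Cref{lem:join}. Computing a set $\Sch(\kappa,u)$, or comparing two candidates, takes time $2^{n^{O(1)}}$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Every candidate is a generalization of $T_1$ and $T_2$.
\end{theorem}
\begin{proof}
A candidate $G$ is admissible, and $U\subseteq\sem{G}$ by \Cref{lem:join}. So $\sem{G}$ contains $\sem{P}$ for every listed case $P$. Apply \Cref{lem:cases}.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
$\Gen$ returns a minimal complete set of generalizations.
\end{theorem}
\begin{proof}
Let $R$ be a generalization. Its skeleton $\kappa$ is admissible, and $U\subseteq\sem{R}$. By \Cref{lem:few} and a renaming of atoms, each $u\in U$ has a scheme $P_u\in\Sch(\kappa,u)$ with $\sem{P_u}\subseteq\sem{R}$. Their join is a candidate $G$ with $\sem{G}\subseteq\sem{R}$. So the candidates form a finite complete set. The criterion in Step~3 is correct because candidates are admissible. Step~4 therefore preserves completeness and leaves pairwise incomparable members.
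\end{proof}

We now drop the input condition.

\begin{theorem}[Type]\label{thm:type}
Let $\Sigma$ consist of free, \thA-, \thC- and \thAC-symbols, at least one of arity two or more. The type of $\Sigma$ is
\begin{enumerate}
\item unitary, if all symbols are free;
\item infinitary, if $\Sigma$ is finite and has an associative symbol;
\item finitary, in all other cases.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 is \Cref{prop:unitary}. For item~2, minimal complete sets exist by \Cref{prop:exist}, and one of them is infinite by \Cref{thm:infinite}.

In item~3 there is an equational symbol, so the type is not unitary by \Cref{thm:many}. If no symbol is associative, or if infinitely many symbols have positive arity, then \Cref{thm:term,thm:complete} apply to every input. Otherwise $\Sigma$ has infinitely many constants. Let $U$ be the union of the test sets from \Cref{prop:test}(c). It may be infinite, but its members have at most $n$ free atoms. So for a generalization $R$, all schemes $P_u$ in the proof of \Cref{thm:complete} belong to the finite set of admissible schemes over $a_1,\dots,a_{2n}$. The join $G$ of the distinct $P_u$ is a generalization with $\sem{G}\subseteq\sem{R}$. Only finitely many such joins exist, so there is a finite complete set, and hence a finite minimal one.
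\end{proof}

\section{Lower Bounds for Generalization modulo $E$}\label{sec:lower}

In this section $f$ is an \thA-, \thC- or \thAC-symbol, and tuples are built with $g=f$.

\subsection{Preliminaries for the Lower Bounds}

The \emph{factors} of $f(s,s')$ are those of $s$ together with those of $s'$. A term not headed by $f$ is its own only factor. The multiset of factors of a ground term is invariant under $\approx_E$. For a set $\mathcal W$ of ground tuples put
\[
F(x,w,y)=f(f(x,w),y),\qquad F[\mathcal W]=\{F(x,w,y)\mid w\in\mathcal W,\ x,y\text{ ground}\}.
\]

\begin{lemma}[Isolation]\label{lem:isolate}
Let $t$ be a nonempty ground tuple, and let $\mathcal W,\mathcal W'$ be sets of nonempty ground tuples of size at least $|t|$. Let $G$ be a term-in-context with
\[
F[\{t\}]\subseteq\sem{G}\subseteq F[\mathcal W]\cap F[\mathcal W'].
\]
Then every $u\in\sem{G}$ has a factor in $\mathcal W\cap\mathcal W'$.
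\end{lemma}
\begin{proof}
Let $G=(\Gamma,s)$. Since $F(a,t,a)\in\sem{G}$, we have $|s|\leq|t|+4$. A small instance of $G$ has size $|s|$ and lies in $F[\mathcal W]$. So its factors are one nonempty tuple and two terms of size one. Hence $s$ has exactly three factors: a term $r$ of the form $\lambda W.f(\cdot,\cdot)$, and two terms $x,y$ of size one.

Let $z=\square^{|t|}\bot$, and consider an interpretation that produces $F(z,t,z)$ from $G$. This term has three factors, so each of $x,r,y$ yields exactly one. As $z$ does not contain $f$, the term $r$ yields $t$, and $x,y$ yield $z$. Since $|z|>|t|$, both $x$ and $y$ are suspensions of term-variables that do not occur in $r$.

Now let $u=s\rho$, where $\Gamma\rho$ holds. Then $r\rho$ is a factor of $u$. Change $\rho$ to $\bot$ on the variables of $x$ and $y$. This preserves $\Gamma$, because $\bot$ has no free atoms. We obtain an element of $\sem{G}$ with factors $\bot,r\rho,\bot$. It has a factor in $\mathcal W$ and a factor in $\mathcal W'$, and both must be $r\rho$.
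\end{proof}

Below, $T_2$ is the term-in-context obtained by \Cref{lem:join} from the scheme $(\emptyset,F(Y,t,Y'))$. Suppose that $F[\mathcal W]$ and $F[\mathcal W']$, with $\mathcal W,\mathcal W'$ as in the lemma, are the semantics of two generalizations of $T_1$ and $T_2$. Call them \emph{separated} if some element of $\sem{T_1}$ has no factor in $\mathcal W\cap\mathcal W'$. By the lemma, no generalization has its semantics inside both. So a complete set is at least as large as any family of pairwise separated generalizations.

\subsection{The Number of Generalizations}

\begin{theorem}\label{thm:many}
If $\Sigma$ has an \thA-, \thC- or \thAC-symbol, there are inputs of length $O(m)$ for which every complete set has at least $2^{\mathrm{Bell}(m)-1}=2^{2^{\Omega(m\log m)}}$ members.
\end{theorem}
\begin{proof}
Let $\bar A=A_1,\dots,A_m$, $e_1=\tup{\bar A,B,B}$ and $e_2=\tup{\bar A,B,C}$. Let $T_1$ have the term $f(f(\bot,e_1),f(e_2,\bot))$ and the constraint $B\#C$. One further atom-variable, declared distinct from the others, serves for all binders, so the length is $O(m)$. Let $t=\tup{a,\dots,a}$ with $m+2$ entries.

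Let $\Phi$ be a set of partitions of $\{1,\dots,m\}$ that contains the one-block partition. Let $\mathcal W_\Phi$ consist of the tuples of atoms $\tup{b_1,\dots,b_m,b,c}$ in which $b=c$ holds exactly if the partition induced by $b_1,\dots,b_m$ belongs to $\Phi$. By \Cref{lem:join}, $F[\mathcal W_\Phi]$ is the semantics of a term-in-context. It contains $\sem{T_2}$. In each element of $\sem{T_1}$, one of $e_1,e_2$ is instantiated to a member of $\mathcal W_\Phi$. Either associativity or commutativity lets us put that member in the middle position of $F$. So $F[\mathcal W_\Phi]$ also contains $\sem{T_1}$.

If $\Phi\neq\Phi'$, instantiate $\bar A$ according to a partition that lies in just one of them. This shows that the two generalizations are separated. There are $2^{\mathrm{Bell}(m)-1}$ sets $\Phi$.
\end{proof}

From now on $\Sigma$ is finite and $f$ is associative. We write $f$ as juxtaposition. An expression containing $\star$ stands for the finitely many terms obtained by deleting each $\star$ or replacing it by a new term-variable.

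Given terms-in-context $Q_1,\dots,Q_m$ and terms $t_i\in\sem{Q_i}$, define
\begin{align*}
\mathcal W&=\{\tup{v_1,\dots,v_m}\mid v_i\in\sem{Q_i}\text{ for all }i\},\qquad t=\tup{t_1,\dots,t_m},\\
e(v_1,\dots,v_m)&=\bot\;t[1{:=}v_1]\cdots t[m{:=}v_m]\;\bot,
\end{align*}
where $t[i{:=}v]$ is $t$ with its $i$-th entry replaced by $v$. The set $F[\mathcal W]$ is the semantics of a term-in-context: rename the $Q_i$ apart, unite their contexts, and put the tuple of their terms into $F(Y,\cdot,Y')$. The factor $t[i{:=}v_i]$ lies in $\mathcal W$ exactly if $v_i\in\sem{Q_i}$. Therefore
\begin{equation}\label{eq:or}
e(v_1,\dots,v_m)\in F[\mathcal W]\iff v_i\in\sem{Q_i}\text{ for some }i.
\end{equation}

We use this to state that a product of distinct atoms is either short or long. Every threshold gives a generalization, and distant thresholds give separated ones.

\begin{theorem}\label{thm:infinite}
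If $\Sigma$ is finite and has an associative symbol, some input has no finite complete set of generalizations.
\end{theorem}
\begin{proof}
Call a ground term \emph{simple of length $\ell$} if it is a product of $\ell\geq2$ distinct atoms. Let $Q_1,\dots,Q_{m-3}$ have empty contexts and the terms
\[
A,\qquad\star\,A\star A\,\star,\qquad\star\,(\lambda A.Y)\,\star,\qquad\star\,f'(Y_1,\dots,Y_j)\,\star\quad(f'\in\Sigma\setminus\{f\}\text{ of arity }j).
\]
This list is finite because $\Sigma$ is. It covers exactly the terms that are not simple. For $k\geq1$ put $Q_i^k=Q_i$ for $i\leq m-3$, and
\begin{align*}
Q^k_{m-2}&=(\emptyset,\ Z\,(\tau_k\cdot Z)),\qquad Q^k_{m-1}=(\emptyset,\ A\,Z\,(\tau_k\cdot Z)),\\
Q^k_m&=\big(\{A_i\#A_j\mid0\leq i<j\leq k\},\ \tup{Z\,A_k\,Z',\ A_0\,(\pi_k\cdot Z)\,Z'}\big),
\end{align*}
where $\tau_k=(B_1\ C_1)\cdots(B_k\ C_k)$ and $\pi_k=(A_0\ A_1)\cdots(A_{k-1}\ A_k)$. Under the context, $\pi_k$ sends $A_i$ to $A_{i+1}$ for $i<k$. Let $v$ be simple of length $\ell$. We claim:
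\begin{align}
v\in\sem{Q^k_{m-2}}\cup\sem{Q^k_{m-1}}&\iff\ell\leq2k+1,\label{eq:short}\\
\tup{v,v}\in\sem{Q^k_m}&\iff\ell\geq k+2.\label{eq:long}
\end{align}

For \eqref{eq:short}, any match makes $\tau_k$ move all the $2\lfloor\ell/2\rfloor$ atoms in the values of $Z$ and $\tau_k\cdot Z$. Hence $\lfloor\ell/2\rfloor\leq k$. Conversely, $\lfloor\ell/2\rfloor$ swappings exchange the two halves, and the remaining swappings can be trivial.

For \eqref{eq:long}, let $v=b_0\cdots b_{\ell-1}$ with $\ell\geq k+2$. Take $A_i=b_i$, $Z=b_0\cdots b_{k-1}$ and $Z'=b_{k+1}\cdots b_{\ell-1}$. Conversely, take any match. Let $c_i$ be the value of $A_i$, let $\pi$ be the value of $\pi_k$, and let $K$ be the set of factors of the value of $Z$. Removing the factors of $Z'$ from both copies of $v$ gives $K\cup\{c_k\}=\{c_0\}\cup\pi(K)$. Thus $c_0\in K$, and $c_i\in K$ implies $c_{i+1}\in K$ for $i<k-1$. So $|K|\geq k$, and $A_k$ and $Z'$ contribute at least two more factors.

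Choose small instances $t_i$ of $Q_i$ for $i\leq m-3$. With distinct atoms $a,b,c$, put $t_{m-2}=aa$, $t_{m-1}=aaa$ and $t_m=\tup{aba,caa}$. For every $k$, each $t_i$ is a small instance of $Q_i^k$. For $t_m$, take $Z=Z'=a$, $A_k=b$, $A_0=c$, and new atoms for the other $A_i$. Let $\mathcal W_k$ be the set of tuples defined from $Q_1^k,\dots,Q_m^k$. It contains $t$, and all its members have size at least $|t|$.

Let $T_1$ be obtained from the scheme with term $e(X,\dots,X,\tup{X,X})$. Its semantics consists of the terms $e(v,\dots,v,\tup{v,v})$, for ground $v$, and their images under permutations. Every $v$ is either not simple, or satisfies \eqref{eq:short} or \eqref{eq:long}. By \eqref{eq:or}, each $F[\mathcal W_k]$ is the semantics of a generalization of $T_1$ and $T_2$.

Let $l\geq2k+1$, and let $v$ be simple of length $2k+2$. By \eqref{eq:short}, none of the first $m-1$ nonempty tuples among the factors of $e(v,\dots,v,\tup{v,v})$ lies in $\mathcal W_k$. By \eqref{eq:long}, the last one does not lie in $\mathcal W_l$. Hence the generalizations for $k=1,3,7,15,\dots$ are pairwise separated.
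\end{proof}

\begin{remark}\label{rem:weak}
This input has no finite weakly complete set either. Let $r$ be a term with $k$ atom-variables. By \Cref{lem:restrict}, every case of every $(\Gamma,r)$ has the semantics of a scheme with the skeleton of $r$ and at most $k$ atoms. So varying $\Gamma$ produces only finitely many semantics, and a finite weakly complete set would give a finite complete set.
\end{remark}

\subsection{Comparing Terms-in-Context}

A \emph{domino system} consists of a set $D=\{1,\dots,N\}$ and relations $H,V\subseteq D^2$. A \emph{tiling} is a map $\mathbb Z^2\to D$ whose horizontally adjacent values lie in $H$ and whose vertically adjacent values lie in $V$. Gurevich and Koryakov~\cite{GK} proved that it is undecidable whether a domino system has a tiling that is periodic in both coordinates.

\begin{theorem}\label{thm:undec}
Let $\Sigma$ be finite, with a symbol of arity at least two. Inclusion $\sem{T}\subseteq\sem{R}$ between terms-in-context is decidable if and only if $\Sigma$ has no associative symbol.
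\end{theorem}
\begin{proof}
Without associative symbols, define admissibility from $T$ and $R$. By \Cref{prop:test}(b), it suffices to check finitely many ground terms for membership in $\sem{R}$.

Let $f$ be associative, and fix a domino system. A \emph{record} is a term $[d;a,b,c]=\square^d\tup{a,b,c}$, with $d\in D$ and atoms $a,b,c$. It describes a cell $a$ with tile $d$, right neighbour $b$ and upper neighbour $c$. Call a ground term \emph{faulty} if one of the following holds.
\begin{enumerate}
\item Some factor is not a record.
\item Two factor occurrences are records that have the same atom in the same entry.
\item For one or two factor occurrences that are records, some atom appears in them, but not as a first entry, and is fresh for all other factors.
\item There are factors $[d;a,b,c]$, $[d';b,b',c']$ and $[d'';c,b'',c'']$, not necessarily distinct, with $c'\neq b''$, or $(d,d')\notin H$, or $(d,d'')\notin V$.
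\end{enumerate}

The faulty terms form a computable finite union of sets $\sem{Q_i}$ with consistent $Q_i$. For conditions 2--4, use terms $\star\,r_1\star\cdots\star r_j\,\star$ with $j\leq3$ records over atom-variables. Enumerate their order, their tiles and the equalities among their entries, and enforce disequalities by the context. For condition~3, also make the chosen atom fresh for the variables that replace the $\star$'s.

For condition~1, let $\beta$ bound the size of records and let $\alpha$ be the largest arity. The non-records of size at most $\beta$ that are not headed by $f$ are finitely many up to renaming atoms, and each renaming class is the semantics of a term-in-context. Next, consider the terms that are not headed by $f$, repeat no variable, have no permutations, and have size greater than $\beta$ and at most $\beta+\alpha$. They are finitely many up to renaming. Their instances are exactly the ground terms of size greater than $\beta$ that are not headed by $f$: expose the nodes of such a ground term one at a time from the root, noting that each step adds at most $\alpha$ to the size. Surround all these expressions by $\star$'s.

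Suppose that some term is not faulty. Its factors are records with distinct first entries, which form a finite nonempty set $K$. An entry outside $K$ would appear in at most two records, since condition~2 fails, and condition~3 would then hold. So the second and third entries define maps $\xi,\eta\colon K\to K$. They are injective, hence bijective. Since condition~4 fails, they commute and respect $H$ and $V$. For any $a\in K$, assigning the tile of $\xi^i\eta^j(a)$ to $(i,j)$ gives a doubly periodic tiling. Conversely, such a tiling induces a tiling of a finite torus, and the product of the records of its cells is not faulty.

Choose $t_i\in\sem{Q_i}$. Let $T$ be obtained from the scheme with term $e(X,\dots,X)$, and let $\sem{R}=F[\mathcal W]$. By \eqref{eq:or}, $\sem{T}\subseteq\sem{R}$ holds exactly if all ground terms are faulty, that is, if there is no doubly periodic tiling.
\end{proof}

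\section{Conclusion and Future Work}

For signatures with a symbol of arity at least two, we have determined the type of generalization with atom-variables modulo \thA, \thC{} and \thAC. Minimal complete sets can be computed, with ordinary freshness constraints, if there is a spare symbol or no associative symbol. For finite signatures the boundary is exact: a terminating algorithm that is sound and complete on all inputs exists if and only if no symbol is associative.

We have not settled computability for signatures with infinitely many constants when an associative symbol is present and no symbol is spare. Also, $\Gen$ proceeds by enumeration. Its worst-case bound with a spare symbol is optimal up to the constant in the upper exponent, but an implementation would need a search guided by the input. Theories with units require further ideas, since our proofs use that $E$ preserves size.

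\appendix

\section{Proofs of \Cref{sec:correct}}

\begin{proposition}\label{prop:unitary}
If all symbols are free, every problem has a least generalization.
\end{proposition}
\begin{proof}
By \Cref{thm:complete} a minimal complete set exists. So it suffices to find, for any generalizations $R_1$ and $R_2$, a generalization $G$ with $\sem{G}\subseteq\sem{R_1}\cap\sem{R_2}$. Rename $R_1,R_2$ apart. Let $U$ be the finite set from Step~1 of $\Gen$, enlarged by a small instance of $T_1$.

Each $u\in U$ is an instance of a case $(\Delta_1,p_1)$ of $R_1$ and of a case $(\Delta_2,p_2)$ of $R_2$. Thus the nominal unification problem consisting of $p_1\approx p_2$ and the constraints $\Delta_1\cup\Delta_2$ is solvable. The algorithm of Urban, Pitts and Gabbay~\cite{UPG} computes a most general solution $(\Gamma,\mu)$ of every solvable problem. The scheme $P_u=(\Gamma,p_1\mu)$ therefore has $u$ as an instance, and all its instances are instances of both cases.

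On skeletons, the equational steps of that algorithm become steps of first-order unification: decomposition, deletion of a trivial equation, and variable elimination. Its freshness steps instantiate no variable. So the skeleton of $P_u$ is the most general common instance of the skeletons of $R_1$ and $R_2$, and does not depend on $u$. The join $G$ of the $P_u$ satisfies $U\subseteq\sem{G}\subseteq\sem{R_1}\cap\sem{R_2}$. It is admissible because $U$ contains a small instance of $T_1$. Hence it is a generalization.
\end{proof}

It remains to exclude the nullary type. The following lemma holds for all the signatures we consider.

\begin{lemma}\label{lem:below}
Let $R$ be a term-in-context with skeleton $\kappa$. There are only finitely many sets $\sem{P}\subseteq\sem{R}$ with $P$ a scheme of skeleton $\kappa$.
\end{lemma}
\begin{proof}
Let $L=|\kappa|$, and let $k$ be the number of atom-variables of $R$. Take such a scheme $P=(\Delta,p)$, made normal, with $X_i$ and $\bar a_i$ as in the definition of codes. Put $X_i\theta=\square^{2iL}\tup{\bar a_i}$. Then $p\theta$ is an instance of $P$. So $p\theta=q\sigma$ is an instance of a case $Q=(\Gamma,q)$ of $R$, where $|\At(Q)|\leq k$.

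A \emph{box} of a ground term is an outermost subterm occurrence that starts with at least $L$ consecutive $\lambda$'s. Its \emph{height} is the number of its leading $\lambda$'s. The \emph{crown} consists of the nodes outside all boxes that are not $\lambda$'s. In de Bruijn notation, an axiom of $E$ either acts inside a box or rearranges the term outside the boxes. Hence equal terms have crowns of the same size, and there is a bijection between their boxes under which corresponding boxes are equal modulo $E$ in that notation.

Chains of $\lambda$'s in $\kappa$ are shorter than $L$. The crown of $p\theta$ therefore consists exactly of the function symbols and atom leaves of $p$. Its boxes are the instantiated suspensions of $p$, each extended by the $\lambda$'s directly above it. The crown of $q\sigma$ contains all function symbols and atom leaves of $q$. Since $p$ and $q$ have the same skeleton, it contains nothing else. So the boxes of $q\sigma$ are likewise the instantiated suspensions of $q$, each extended by the $\lambda$'s directly above it. We obtain a bijection between the suspensions of $p$ and those of $q$ that preserves heights.

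Boxes that come from one variable of $q$ differ in height by less than $L$. A box that comes from $X_i$ has height between $2iL+1$ and $2iL+L$. So boxes from different variables of $p$ differ in height by more than $L$. Thus the partition of the boxes by the variables of $q$ refines their partition by the variables of $p$. Both partitions have the same number of classes, so they coincide.

Consequently, occurrences $X_i$ and $\pi\cdot X_i$ in $p$ correspond to occurrences $\tau\cdot Y$ and $\tau'\cdot Y$ of one variable in $q$. Let $a$ be the $j$-th atom of $\bar a_i$, and suppose that neither $a$ nor $\pi(a)$ is a binder of $p$. Then $a$ and $\pi(a)$ occur free in $p\theta$ as the $j$-th entries of the tuples in the two boxes. If $b$ is the atom written at that entry in $Y\sigma$, we get $a=\tau(b)$ and $\pi(a)=\tau'(b)$. Hence $\pi(a)=\tau'\tau^{-1}(a)$, and $\pi(a)\neq a$ implies $a\in\At(Q)$.

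So each $\pi$ moves at most $k+2L$ atoms of the corresponding list $\bar a_i$. By \Cref{lem:restrict}, $\sem{P}$ is the semantics of a scheme with skeleton $\kappa$ and at most $L+2L(k+2L)$ atoms. Such schemes have only finitely many different semantics.
\end{proof}

\begin{proposition}\label{prop:exist}
Every generalization problem has a minimal complete set.
\end{proposition}
\begin{proof}
Suppose that there are generalizations with $\sem{R_1}\supsetneq\sem{R_2}\supsetneq\cdots$. They are admissible, so after passing to a subsequence they share one skeleton. By \Cref{lem:cases}, every $\sem{R_i}$ is then a union of sets from the finite collection that \Cref{lem:below} gives for $R_1$. This is impossible.

Hence the semantics of every generalization contains that of a generalization with minimal semantics. One representative for each minimal semantics gives a minimal complete set.
\end{proof}

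\end{document}
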